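# The Bi-criteria Integrality Gap of k-Multicut on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-multicut problem asks for a cheapest set of edges that separates at least $k$ out of $l$ given pairs of vertices. On trees, Golovin, Nagarajan and Singh used the natural linear program to separate $(1-\epsilon)k$ pairs at $2+\epsilon$ times the optimal cost. We ask how far below 2 the cost factor can go, relative to this LP with expensive edges pruned, when only $(1-\delta)k$ pairs have to be separated.

Known results place the best factor between $2-2\sqrt\delta$ and $2-2\delta$. We show that as $\delta\to0$ it equals
$$2-(2+o(1))\,\delta\log_2(1/\delta).$$
The lower bound is an explicit family of trees. The upper bound is a randomized rounding, which runs in expected polynomial time for each fixed small $\delta$. We also show that for every $0<\delta<1$ the gap on trees is strictly larger than the gap on stars, where the problem is partial vertex cover.

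## 1 Introduction

An instance of k-multicut on trees consists of a tree with nonnegative edge costs, $l$ pairs of vertices, and a target $k\le l$. We write $OPT$ for the least cost of separating $k$ pairs, $OPT_{LP}$ for the value of the natural relaxation $BLP$ (see Section 2), and $C_{max}$ for the largest edge cost.

Golovin, Nagarajan and Singh [6] gave an $(\frac83+\epsilon)$-approximation for this problem, and a $(2+\epsilon,1-\epsilon)$ bi-criteria approximation. Mestre [11] later reached $2+\epsilon$ without giving up any pairs. So a loss in the number of pairs ought to buy a factor below 2. This paper determines how much it buys.

Call $\alpha\ge0$ *admissible* for $\delta$ if there is a constant $K$ such that every instance on a tree has an edge set that separates at least $(1-\delta)k$ pairs and costs at most
$$\alpha\cdot OPT_{LP}+K\cdot C_{max}.$$
The *bi-criteria gap* $\Gamma(\delta)$ is the infimum of the admissible values. The additive term is the one that [6, 11] remove by guessing expensive edges. Without it the gap is unbounded.

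For small $\delta$, the best bounds we know from earlier work are
$$2-2\sqrt\delta\ \le\ \Gamma(\delta)\ \le\ 2-2\delta .$$
The upper bound follows by scaling the LP solution by $1-\delta$ and applying [11]. The lower bound is the exact gap on stars. At $\delta=0$ stars are the worst trees, and one might expect this to remain true for $\delta>0$. We show that it fails for every $0<\delta<1$, and that neither bound has the right order of saving.

### 1.1 Our Results and Techniques.

Our main result is a lower bound.

**THEOREM 1.1.** *As $\delta\to0$, $\ \Gamma(\delta)\ge 2-(2+o(1))\,\delta\log_2(1/\delta)$. This holds even for instances with $k=l$.*

The same trees are worse than stars along the whole tradeoff curve.

**THEOREM 1.2.** *For every $0<\delta<1$, $\ \Gamma(\delta)>2-2\sqrt\delta$.*

Both theorems are proved in Section 3. The path of each pair in our instances consists of two downward legs, with LP lengths $\frac12-s$ and $\frac12+s$. A solution can save cost only by leaving uncut stretches longer than $\frac12$. We show that the pairs of skew $s$ control the part of the excess length that lies between $s$ and $2s$. About $\log_2(1/\delta)$ skews then control the entire saving. The main difficulty is that a solution can hide long stretches from these pairs by mixing them with short ones. We charge this effect to the cost of the short stretches and to the pairs of skew zero.

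Theorem 1.1 is tight, including the constant in front of the logarithm.

**THEOREM 1.3.** *There is a function $\rho(\delta)=2-(2-o(1))\,\delta\log_2(1/\delta)$ such that $\Gamma(\delta)\le\rho(\delta)$ for all sufficiently small $\delta>0$. For each such fixed $\delta$, a randomized algorithm for k-multicut on trees separates at least $(1-\delta)k$ pairs at cost at most $\rho(\delta)\cdot OPT$, in expected polynomial time.*

The algorithm, given in Section 4, places cuts by a renewal process running down the tree. The distance between consecutive cuts exceeds $\frac12+r$ with probability roughly proportional to $\delta/r$. Every scale of $r$ then contributes equally to the saving, while any one pair is hurt by only one scale.

The proofs also give a statement about random partitions of tree metrics.

**COROLLARY 1.1.** *Consider the values $\alpha$ with the following property. Every tree with edge lengths $x$ has a random edge set that contains each edge $e$ with probability at most $\alpha x_e$, and separates each pair at distance at least 1 with probability at least $1-\delta$. As $\delta\to0$, the infimum of these values is $2-(2+o(1))\,\delta\log_2(1/\delta)$.*

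Our lower bounds are unconditional, and apply to any guarantee proved against $BLP$. They are not hardness results for arbitrary algorithms.

### 1.2 Related Work.

Garg, Vazirani and Yannakakis [5] gave a 2-approximation for multicut on trees. Since stars encode vertex cover, this is optimal under the Unique Games Conjecture [8]. The factor $\frac83+\epsilon$ was found independently by Levin and Segev [10].

The closest work to ours is that of Mestre [11]. For partial cover with a totally balanced matrix, he bounds the integer optimum by $(1+3^{1-j})OPT_{LP}+jC_{max}$ for every $j\ge1$, and gives nearly matching examples. His examples concern the additive term at $\delta=0$, while ours concern the multiplicative term at $\delta>0$. Engelberg *et al.* [3] study cut problems with a cost budget. Kalantarzadeh and Kumar [7] prove multicut gaps above 2 in planar graphs.

We borrow several tools. The bound for stars is a routine use of the pipage rounding of Ageev and Sviridenko [1]. Cutting at randomly shifted or randomly spaced distances is standard in graph decomposition [2, 9]. The pruning step and the splitting of the tree into light pieces are adapted from [6].

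## 2 The Relaxation and the Case of Stars

Let $P_i$ be the tree path joining the $i$-th pair. The relaxation of [6] is
$$
(BLP)\qquad \min\Big\{\sum_e c_ex_e\ :\ \sum_{e\in P_i}x_e\ge y_i\ \ \forall i,\quad \sum_i y_i\ge k,\quad 0\le y\le1,\quad x\ge0\Big\}.
$$

**LEMMA 2.1.** *Restricted to stars, the bi-criteria gap is $2-2\sqrt\delta$.*

*Proof.* Take $N$ edges of unit cost, all pairs of leaves, and $k=l$. Then $OPT_{LP}\le N/2$. A solution that misses at most a $\delta$ fraction of the pairs leaves at most $\sqrt\delta N+1$ edges uncut. Letting $N\to\infty$ gives the lower bound.

For the upper bound, let $\alpha=2-2\sqrt\delta$ and choose each edge independently with probability $\min\{1,\alpha x_e\}$. By the AM-GM inequality and concavity, pair $i$ is separated with probability at least $1-(1-\alpha y_i/2)^2\ge(1-\delta)y_i$.

Now buy all edges of cost zero. The expected number of separated pairs is convex along any cost-preserving exchange between two fractional probabilities. So we can make all but one probability integral without decreasing it. Rounding up the last one costs at most $C_{max}$. ∎

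## 3 Lower Bounds on Trees

### 3.1 The Instances.

Fix integers $m\ge1$, $N\ge2$ and $H\ge2m$. Take the complete $N$-ary tree of height $H$. An edge between depths $t-1$ and $t$ costs $N^{-t}$. Each level then has total cost 1, and $C_{max}=1/N$.

For an integer $0\le s\le m$, draw a *random pair of skew $s$* as follows. Choose $t$ uniformly from $\{0,\dots,H-2m\}$, and a uniform vertex $u$ at depth $t$. Take two uniformly random downward walks from $u$, with $m-s$ and $m+s$ edges, conditioned on not sharing their first edge. Their endpoints form the pair.

An instance is specified by positive rational weights $w_s$ on some of the skews, with total $W$. We list pairs with multiplicities, so that a uniform pair from the list is a random pair of skew $s$ with probability $w_s/W$. We set $k=l$. Every path has $2m$ edges, so $x_e=1/(2m)$ is feasible and
$$OPT_{LP}\le H/(2m).$$

Multiplicities are only a convenience. To remove them, move one endpoint of each copy to a private new leaf, attached to that endpoint by an edge of cost $1/N$. In any solution, such an edge can be exchanged for an original edge of the same path at no greater cost.

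Let $F$ be a set of edges, and let $u_0,\dots,u_H$ be a uniformly random root-to-leaf path. For a function $g$ on vertices, write
$$\langle g\rangle=\frac1{H+1}\sum_{t=0}^H \mathbb E\,g(u_t).$$
Let $f_u(j)$ be the probability that a random downward walk of $j$ edges from $u$ avoids $F$. We set $f_u(j)=0$ if the depth of $u$ exceeds $H-j$. Define
$$U(s)=\langle f(m-s)\,f(m+s)\rangle .$$

The edges of $F$ break the random path into *blocks* of consecutive vertices. Let $\beta$ be the expected number of blocks divided by $H+1$. The cost of an edge equals the probability that the path uses it, so
$$\beta=\frac{c(F)+1}{H+1}.$$

**LEMMA 3.1.** *Fix $m$ and the weights, and let $\alpha$ be admissible for $\delta$. As $N,H\to\infty$, there are sets $F$ with*
$$m\beta\le\frac\alpha2+o(1)\qquad\text{and}\qquad\sum_s w_sU(s)\le\delta W+o(1).$$

*Proof.* Take $F$ from the definition of admissibility. The first bound follows from $c(F)\le\alpha H/(2m)+K/N$.

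Let $\delta_s$ be the probability that $F$ misses a random pair of skew $s$, so that $\sum_s w_s\delta_s\le\delta W$. Two independent walks share their first edge with probability at most $1/N$. Only $2m$ depths are excluded when pairs are drawn. Hence $U(s)\le\delta_s+1/N+2m/(H+1)$. ∎

### 3.2 Small Values of δ.

The following inequality is the core of the lower bound.

**LEMMA 3.2.** *Let $m=2^J$ and $\eta=2^{-d}$, for integers $3\le d<J$. Every edge set $F$ satisfies*
$$(1-4\eta)(1-m\beta)\ \le\ \frac\beta\eta+\frac d\eta\,U(0)+\sum_{j=d}^{J}U(2^j).$$

We first deduce the main theorem from it.

**Proof of Theorem 1.1:** Let $J=\lceil\log_2(1/\delta)\rceil$ and $d=\lfloor\frac12\log_2J\rfloor$, with $\delta$ small enough that $d\ge3$. Give weight $d2^d$ to skew 0, and weight 1 to each of the skews $2^d,\dots,2^J$. Then $W\le J+d2^d$.

Let $\alpha$ be admissible. We may assume $\alpha\le2$. The sets from Lemma 3.1 then have $\beta\le1/m+o(1)\le\delta+o(1)$. Apply Lemma 3.2 and let $N,H\to\infty$ to get
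$$(1-4\cdot2^{-d})\Big(1-\frac\alpha2\Big)\le\delta\big(J+(d+1)2^d\big).$$
Since $2^d=\Theta(\sqrt J)$, this gives $\alpha\ge2-2\delta\big(J+O(\sqrt J\log J)\big)$. ∎

**Proof of Lemma 3.2:** Let $G$ denote the number of vertices in a block. In this proof, counts and sums over blocks are taken in expectation and divided by $H+1$. With this convention, define
$$A=\sum_{\text{blocks}}(G-m)_+,\qquad D=\sum_{\text{blocks}}(m-G)_+,\qquad \tau(r)=\#\{\text{blocks with }G>m+r\}.$$
The function $\tau$ is nonincreasing and at most $\beta$. Also,
$$A=\sum_{r\ge0}\tau(r),\qquad A-D=1-m\beta. \tag{1}$$

The *age* of a vertex $u$ is the number of edges between $u$ and the top of its block. It depends only on $u$ and $F$. If $u$ has age $a$, then $f_u(j)$ is the probability that its block has $G>a+j$, given that the random path passes through $u$.

Let $\mathcal S=\{2^d,\dots,2^{J-1}\}$. For $s\in\mathcal S$, let $\chi_s$ be the indicator of the vertices whose age lies in $[\eta s,(1-\eta)s)$.

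**CLAIM 1.** $\displaystyle(1-4\eta)A\le\frac\beta\eta+U(m)+\sum_{s\in\mathcal S}\langle\chi_s\,f(m+s)\rangle.$

*Proof.* We split the sum in (1) into three ranges. The terms with $r<2^d$ contribute at most $\beta/\eta$. The terms with $r\ge m$ contribute
$$\sum_{\text{blocks}}(G-2m)_+=\langle f(2m)\rangle=U(m).$$

The remaining terms fall into the intervals $[s,2s)$ with $s\in\mathcal S$. A block has exactly one vertex of each age below $G$, so
$$\langle\chi_s\,f(m+s)\rangle=\sum_{\eta s\le a<(1-\eta)s}\tau(s+a).$$
This accounts for all but $2\eta s$ of the terms in $[s,2s)$, and each omitted term is at most $\tau(s)$. By monotonicity, $\frac s2\tau(s)\le\sum_{s/2\le r<s}\tau(r)$, and so $\sum_{s\in\mathcal S}s\tau(s)\le2A$. Thus the omitted terms total at most $4\eta A$. ∎

Claim 1 involves only the long leg of a pair. The next claim brings in the short leg.

**CLAIM 2.** $\displaystyle\sum_{s\in\mathcal S}\langle\chi_s\,f(m+s)\rangle\le\sum_{s\in\mathcal S}U(s)+\frac D2+\frac d\eta\,U(0).$

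*Proof.* Put $g_s=f(m+s)$ and $h_s=1-f(m-s)$. By the AM-GM inequality and $h_s^2\le h_s$, at every vertex
$$g_s=g_s(1-h_s)+g_sh_s\ \le\ g_s(1-h_s)+\frac\eta4h_s+\frac1\eta g_s^2 .$$
We multiply by $\chi_s$, average, and sum over $s$. The first term gives at most $\sum_sU(s)$.

For the second term, $\langle\chi_sh_s\rangle$ counts the vertices of age $a\in[\eta s,(1-\eta)s)$ whose block has $G\le a+m-s$. Such a block has $m-G>\eta s$, and contains at most $s$ such vertices. The powers of two below $(m-G)/\eta$ sum to at most $2(m-G)/\eta$. Hence $\sum_s\langle\chi_sh_s\rangle\le2D/\eta$, and the second term gives at most $D/2$.

For the third term, a vertex of age $a$ has $\chi_s=1$ only if $a<s\le2^da$. At most $d$ values of $s$ qualify. Since $g_s\le f(m)$, we get $\sum_s\langle\chi_sg_s^2\rangle\le d\,\langle f(m)^2\rangle=d\,U(0)$. ∎

Combine the two claims and subtract $(1-4\eta)D$ from both sides. Since $1-4\eta\ge\frac12$, this absorbs the term $D/2$. The lemma now follows from (1). ∎

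### 3.3 All Values of δ.

**Proof of Theorem 1.2:** We may assume $\Gamma(\delta)<2$. Let $\alpha\in(0,2)$ be rational and admissible. Put $p=\alpha/4$, $q=1-2p$ and $w=2qp^2$. Use $m=2$, with weight 1 on skew 0 and weight $w$ on skew 1. Take $F$ from Lemma 3.1, so that $\beta\le p+o(1)$.

In each block, at most $j$ vertices are followed by fewer than $j$ further vertices of the block. Hence $\langle f(j)\rangle\ge1-j\beta$. Define $\sigma\ge0$ by $\sigma^2=\langle(f(2)-q)^2\rangle$. Then
$$U(0)=\sigma^2+2q\langle f(2)\rangle-q^2\ge q^2+\sigma^2-o(1).$$

If $u$ is not a leaf and $v$ is a random child of $u$, then
$$f_u(3)=\mathbb E\big[\mathbf 1_{uv\notin F}\,f_v(2)\big]\ge q\,f_u(1)-\mathbb E\,|f_v(2)-q|.$$
At a leaf, $f(1)=f(3)=0$. Multiply by $f_u(1)\le1$, average, and apply Cauchy-Schwarz twice:
$$U(1)\ge q\langle f(1)^2\rangle-\sigma\ge q(1-p)^2-\sigma-o(1)=q^2+qp^2-\sigma-o(1).$$

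Since $\sigma^2-w\sigma\ge-w^2/4$, Lemma 3.1 yields
$$\delta\ \ge\ q^2+\frac{wqp^2-w^2/4}{1+w}\ =\ q^2\Big(1+\frac{p^4}{1+w}\Big)\ \ge\ \Big(1-\frac\alpha2\Big)^2\Big(1+\frac{\alpha^4}{512}\Big).$$
Let $\alpha$ decrease to $\Gamma(\delta)$. As $\delta<1$, the limiting inequality rules out $\Gamma(\delta)=0$. It therefore gives $(1-\Gamma(\delta)/2)^2<\delta$. ∎

## 4 A Matching Bi-criteria Algorithm

The reduction of [6] replaces each pair by one of its two legs before rounding. That step can already lose a factor $2-2\delta$ against the LP. For example, take the star of Lemma 2.1 with $N$ odd, and select the legs according to a regular tournament. Our rounding therefore keeps both legs.

**THEOREM 4.1.** *There is a function $\rho_0(\delta)=2-(2-o(1))\,\delta\log_2(1/\delta)$ with the following property. For each sufficiently small fixed $\delta>0$, there are a constant $K$ and a randomized algorithm that, in expected polynomial time, separates at least $(1-\delta)k$ pairs of any tree instance at cost at most $\rho_0(\delta)\,OPT_{LP}+K\,C_{max}$.*

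**Proof of Theorem 1.3:** Let $\rho=\rho_0+\delta$. The bound on $\Gamma$ is immediate.

For the algorithm, guess the set $M$ of the $\lceil K/\delta\rceil$ most expensive edges of an optimal solution. An optimum with fewer edges is found by enumeration. Buy $M$, remove the pairs it separates, and reduce the target accordingly. Then contract $M$ and all edges costlier than the cheapest edge of $M$.

For the correct guess, the residual instance has LP value at most $OPT-c(M)$ and satisfies $K\,C_{max}\le\delta\cdot OPT$. Apply Theorem 4.1 to it. At least $(1-\delta)k$ pairs are separated in total. Since $\rho_0\ge1$, the total cost is at most $(\rho_0+\delta)OPT$. We return the cheapest result over all feasible guesses. ∎

### 4.1 The Cutting Process.

Let $\gamma>0$ be small. In the rest of this section, asymptotic notation refers to $\gamma\to0$. Set $\theta=1/\ln^2(1/\gamma)$ and $\zeta=\gamma\theta$, and define
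$$R(r)=\frac{\gamma\,e^{-r/\theta}}{r+\gamma/\theta},\qquad Y(z)=\int_0^zR(r)\,dr .$$
The function $R$ is decreasing, with $R(0)=\theta$ and $R(r)\le\gamma e^{-r/\theta}/r$. Substituting $r=\theta z$ gives
$$Y(\infty)=\gamma\big(\ln(\theta^2/\gamma)+O(1)\big)=(1-o(1))\,\gamma\ln(1/\gamma).$$

The distance $G$ between consecutive cuts will have the continuous survival function
$$S(t)=\Pr[G>t]=\begin{cases}1&t\le\frac12,\\ \theta^{(t-1/2)/\zeta}&\frac12\le t\le\frac12+\zeta,\\ R(t-\frac12-\zeta)&t\ge\frac12+\zeta.\end{cases}$$
Its hazard rate $\lambda=-S'/S$ is at most a constant $\Lambda=\Lambda(\gamma)$. Its mean $\mu$ lies between $\frac12+Y(\infty)$ and $\frac12+\zeta+Y(\infty)$. Therefore
$$\alpha:=1/\mu=2-(4-o(1))\,\gamma\ln(1/\gamma). \tag{2}$$

View each edge $e$ of a rooted tree as a segment of length $x_e$. The process runs as follows.

1. Give the root a random *age* with density $\alpha S(t)$. The age grows at unit speed as we move down, and is copied at branchings.
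2. Place Poisson points of rate $\Lambda$ on the tree. A point reached at age $t$ becomes a *cut* with probability $\lambda(t)/\Lambda$. A cut resets the age to zero.

Along each downward path, the cuts form a stationary renewal process with gap distribution $G$. In particular, the age at every fixed point has density $\alpha S(t)$ (see [4, Chapter XI]).

Given age $t$ at its top, a downward leg of length $b$ has no cut with probability $S(t+b)/S(t)$. So it contains a cut with probability
$$\alpha Z(b),\qquad\text{where } Z(b)=\int_0^bS(t)\,dt\le b.$$
In particular, edge $e$ is cut with probability at most $\alpha x_e$.

**LEMMA 4.1.** *There is $\delta_0=(2\ln2+o(1))\gamma$ such that the following holds. Take two edge-disjoint downward legs from one vertex, with total length $y\le1$. Suppose they are cut either (i) by one run of the process, or (ii) by two independent runs. Then at least one of them is cut with probability at least $(1-\delta_0)y$.*

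*Proof.* We prove (i) here. Case (ii) is a shorter calculation, given in the appendix.

Let the lengths be $a\le b$, so $a\le\frac12$, and put $\Delta=b-a$. The legs are independent given the age at their common top. So the probability that only the leg of length $a$ is cut equals
$$\alpha\int_0^\infty\big(S(t)-S(t+a)\big)\frac{S(t+b)}{S(t)}\,dt .$$
Use $S(t)\le1$ in the denominator, together with $S(t)-S(t+a)=\Pr[G-a\le t<G]$ and $G\ge a$. The probability is then at least
$$\alpha\,\mathbb E\int_0^aS(G+\Delta+r)\,dr .$$

With probability $1-\theta$ we have $G\le\frac12+\zeta$, and then $S(G+\Delta+r)\ge R(\Delta+r)$. Adding the probability that the leg of length $b$ is cut, some leg is cut with probability at least $\alpha B$, where
$$B=Z(b)+(1-\theta)Y(b)-Y(\Delta).$$
We show that $B\ge yB_0$, where
$$B_0=\tfrac12+(1-\theta)Y(\tfrac12)-\gamma\ln2 .$$

Suppose first that $b\le\frac12$. Then $Z(b)=b=(y+\Delta)/2$, and $Y(\Delta)\le\theta\Delta\le\Delta/2$. Concavity of $Y$ gives $Y(b)\ge2bY(\frac12)\ge yY(\frac12)$. Hence $B\ge yB_0$.

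Now suppose that $b=\frac12+s$ with $s>0$. Then $\Delta=2s+1-y$. Since $S(\frac12+r)\ge R(r)$, we have $Z(b)\ge\frac12+Y(s)$. Moreover,
$$Y(\Delta)-Y(s)\le\int_s^{2s}\frac\gamma r\,dr+\theta(1-y)=\gamma\ln2+\theta(1-y).$$
Thus $B\ge B_0-\theta(1-y)\ge yB_0$, because $B_0\ge\theta$.

Finally, $Y(\infty)-Y(\frac12)\le2\gamma\theta$, so
$$\mu-B_0\le\gamma\ln2+3\gamma\theta+\theta Y(\infty)=(\ln2+o(1))\gamma .$$
Since $\alpha\le2$, we get $\alpha B_0=1-\alpha(\mu-B_0)\ge1-(2\ln2+o(1))\gamma$. ∎

### 4.2 From Expectations to a Single Solution.

**Proof of Theorem 4.1:** Let $(x,y)$ be an optimal solution of $BLP$. We may assume $x\le1$ and $\sum_iy_i=k$. Root the tree anywhere. Put $\epsilon=\gamma\theta$ and $L=\lceil4(\Lambda+2\Lambda^2)/\epsilon^3\rceil$. The algorithm has three steps.

1. While some edge lies on the paths of more than $k/L$ unseparated pairs, buy it. If this happens $L$ times, then $k$ pairs are separated and we stop.
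2. Put weight $y_i$ on both endpoints of each pair $i$. Scan the non-root vertices bottom-up. If the subtree still attached at $v$ has weight more than $k/L$, mark $v$, buy the edge above it, and detach that subtree. Finally, mark the root.
3. For each marked vertex $u$ and each unmarked child $v$, form a *piece* from the edge $uv$ and the subtree still attached at $v$. Run the cutting process independently on every piece, and buy the edges that are cut.

The total weight in step 2 is $2k$, so steps 1 and 2 buy at most $3L$ edges. Step 3 has expected cost at most $\alpha\,OPT_{LP}$.

Call a pair *active* if steps 1 and 2 do not separate it. The path of an active pair consists of two legs descending from the lowest common ancestor. Each nonempty leg lies in one piece and ends at an unmarked vertex of that piece. The unmarked vertices of a piece have total weight at most $k/L$. So the active pairs that use any one piece have total $y$-value at most $k/L$.

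For each active pair $i$, shorten its legs from below to get a path $Q_i$ of length exactly $y_i$. Let $I_i$ indicate that $Q_i$ is cut. By Lemma 4.1, $\mathbb E I_i\ge(1-\delta_0)y_i$. Hence the variable
$$X=\#\{\text{inactive pairs}\}+\sum_{i\text{ active}}I_i$$
has mean at least $(1-\delta_0)k$. It is a lower bound on the number of separated pairs.

We next bound its variance. The variables $I_i$ and $I_j$ are independent unless the two pairs use a common piece. Every cut is a Poisson point, so in all cases
$$\mathbb E[I_iI_j]\le\Lambda\cdot\mathrm{length}(Q_i\cap Q_j)+\Lambda^2y_iy_j .$$
Fix $i$. By step 1, the intersection lengths sum over $j$ to at most $y_ik/L$. The pairs that share a piece with $i$ have total $y$-value at most $2k/L$. Summing over $i$,
$$\mathrm{Var}\,X\le(\Lambda+2\Lambda^2)k^2/L\le\epsilon^3k^2/4 .$$

By Chebyshev's inequality, $X<(1-\delta_0-\epsilon)k$ has probability at most $\epsilon/4$. By Markov's inequality, step 3 costs at most $(1+\epsilon)\alpha\,OPT_{LP}$ with probability at least $\epsilon/2$. So with probability at least $\epsilon/4$, we separate $(1-\delta_0-\epsilon)k$ pairs at cost at most
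$$(1+\epsilon)\alpha\,OPT_{LP}+3L\,C_{max}.$$

We repeat step 3 until this happens. A run has linearly many Poisson points in expectation. Since $\lambda$ is piecewise Lipschitz, sampling with polynomially many bits changes the success probability by a negligible amount.

It remains to choose $\gamma$. As $\epsilon=o(\gamma)$, we can take $\gamma=(1-o(1))\,\delta/(2\ln2)$ so that $\delta_0+\epsilon\le\delta$. By (2),
$$(1+\epsilon)\alpha=2-(2-o(1))\,\delta\log_2(1/\delta).\qquad∎$$

**Proof of Corollary 1.1:** For the upper bound, run the process once on the whole tree, with $\gamma$ as above. Shorten the path of each pair to length 1 and apply Lemma 4.1(i).

For the lower bound, give every edge of the tree in Section 3.1 length $1/(2m)$. A random set $F$ with the stated properties satisfies both bounds of Lemma 3.1 in expectation. The inequality of Lemma 3.2 is linear in $\beta$ and the values $U(s)$, so it also holds in expectation. The proof of Theorem 1.1 then applies unchanged. ∎

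## 5 Conclusions and Open Problems

Relative to the pruned relaxation $BLP$, giving up a small fraction $\delta$ of the pairs lowers the factor 2 by $(2+o(1))\,\delta\log_2(1/\delta)$. We have not determined $\Gamma(\delta)$ exactly for any fixed $0<\delta<1$, and the margin in Theorem 1.2 is probably far from the truth. It is also open whether a renewal process is an optimal rounding along the whole curve.

Stronger relaxations may escape our examples. Is there a polynomial-size LP that attains the star value $2-2\sqrt\delta$ on all trees?

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8, 2004.

[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. FOCS*, 1996.

[3] R. Engelberg, J. Könemann, S. Leonardi, and J. Naor. Cut problems in graphs with a budget constraint. *J. Discrete Algorithms*, 5, 2007.

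[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[5] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18:3–20, 1997.

[6] D. Golovin, V. Nagarajan, and M. Singh. Approximating the k-multicut problem. *Proc. SODA*, 2006.

[7] S. Kalantarzadeh and N. Kumar. Improved lower bounds on multiflow-multicut gaps. arXiv:2507.06576, 2025.

[8] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Computer and System Sciences*, 74, 2008.

[9] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *Proc. STOC*, 1993.

[10] A. Levin and D. Segev. Partial multicuts in trees. *Theoretical Computer Science*, 369, 2006.

[11] J. Mestre. Lagrangian relaxation and partial cover. *Proc. STACS*, 2008. arXiv:0712.3936.

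## A Proofs

### A.1 Case (ii) of Lemma 4.1

Let $a\le b$ be the lengths of the legs, and put $\nu=\mu-\frac12=O(\gamma\ln(1/\gamma))$. Since $Z(a)=a$, both legs are uncut with probability
$$\pi=(1-\alpha a)\big(1-\alpha Z(b)\big).$$

Suppose $b\le\frac12$. Then $Z(b)=b$, so $\pi\le(1-\alpha y/2)^2$. By concavity in $y$, and because $1-\alpha/2\le2\nu$,
$$1-\pi\ge y\big(1-(1-\alpha/2)^2\big)\ge y(1-4\nu^2).$$

Now suppose $b=\frac12+s$ with $0<s\le\frac12$, and let $V=\int_b^\infty S(t)\,dt$. Then $1-\alpha Z(b)=\alpha V$ and $1-\alpha a=\alpha(\nu+s+1-y)$. We have $V\le\nu$, and also
$$sV\le s\zeta+s\int_s^\infty R(r)\,dr\le2\gamma\theta .$$
Using $\alpha\le2$ and $4\nu\le1$, we obtain
$$\pi\le4\nu^2+8\gamma\theta+(1-y).$$
Since $y>\frac12$, this gives $1-\pi\ge y(1-8\nu^2-16\gamma\theta)$.

In both cases $1-\pi\ge(1-o(\gamma))\,y$, uniformly in $a$ and $b$. This is stronger than the lemma requires. ∎
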